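\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\fr}{fr}\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\enc}{enc}\DeclareMathOperator{\dec}{dec}\DeclareMathOperator{\mer}{mer}
\title{Approximate Learning Closes in Fixed Dimension,\\but Not in a Fixed Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
Exact cumulative learning with a smooth convex residual loss fits in a continuous recurrent state of fixed dimension only when the loss is polynomial. We study what changes when the accumulated gradient may have error $\eps t$ after $t$ observations. A recurrent memory must recompress its own output, and known deterministic methods pay for this with a size that grows with the history length or the scale of the data. We prove that neither dependence is necessary. Every differentiable convex Lipschitz residual loss on bounded data has a deterministic continuous recurrent state, valid at all lengths, whose dimension depends only on $\eps$ and the number of features. For robust location with unrestricted real labels, $O(\eps^{-1}\log^2(1/\eps))$ coordinates suffice, and even an offline summary needs $\Omega(1/\eps)$. The construction uses stored coordinates as guesses about future data: a correct guess summarizes that data, and an incorrect guess frees dimensions. No fixed architecture of the usual kind can do this at all scales. For updates definable in an o-minimal structure, including ReLU, softmax, gating, sorting and branching at infinite precision, the optimal dimension at length $N$ is $\Theta(\eps^{-1}\log(\eps N))$.
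\end{abstract}

\section{Does repeated compression force a memory to grow?}
\citet{ja2026} distinguishes a \emph{prefix summary}, computed from a complete history, from a \emph{recurrent state}, computed from the previous state and one observation. For exact learning the two have the same optimal dimension, because equality of accumulated gradients is preserved by every update. That dimension is bounded precisely for polynomial residual losses.

Approximate equality is not transitive, so this argument has no immediate approximate form. Consider $J$ rounds, each presenting $m+1$ numbers in $[-1,1]$ and then a pointer to one of them, with the mean of the selected numbers as target. The sum over completed rounds is a one-coordinate prefix summary with error $1/J$ under every continuation. Yet in each round, Borsuk--Ulam forces a continuous recurrent state in $\R^m$ to merge two antipodal boundary points of the cube. Suitable pointers then give one final state to the targets $+1$ and $-1$.

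We ask: \emph{does cumulative learning suffer from this accumulation of compression errors?} The evidence from streaming suggests that it does. Approximate quantiles need $O(1/\eps)$ items offline, but $\Theta(\eps^{-1}\log(\eps N))$ items in a deterministic comparison-based stream \citep{gk2001,cv2020}. We show that the answer depends on the class of updates. Continuous updates avoid the accumulation altogether. Any fixed network built from the usual operations pays the full logarithm.

Throughout, observations lie in a closed set $Z\subset\R^{d_Z}$, and $g$ maps $Z$ continuously into the unit ball of a Banach space $V$. The \emph{evidence} after $t$ observations is $G_t=\sum_{i\le t}g(z_i)$, and $g(\mu)=\int g\,d\mu$. An \emph{$\eps$-learner of dimension $m$} consists of $s_0\in\R^m$, an update $U:\R^m\times Z\to\R^m$, and an arbitrary decoder $\widehat G$ such that
\begin{equation}\label{eq:learner}
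 s_t=U(s_{t-1},z_t),\qquad \norm{\widehat G(s_t)-G_t}\le\eps t
\end{equation}
for every history and every $t$. It is continuous if $U$ is. When $g(z)$ is a loss gradient, viewed as a function of the parameter, \eqref{eq:learner} is the gradient-profile certificate of \citet{ja2026}. It remains valid under every common continuation.

\section{Robust location: recurrence is almost free}
Take the feature $x=1$, a label $y\in\R$, and the loss $\rho(w-y)$, where $\rho$ is convex, differentiable, Lipschitz and not affine. The Huber and log-cosh losses are examples. Up to an affine change, $\rho'$ is a continuous distribution function $H$. The evidence is
\begin{equation}\label{eq:location}
 G_t(w)=\sum_{i\le t}H(w-y_i),
\end{equation}
measured in the supremum norm over $w\in\R$.

\begin{theorem}[Location state at all lengths]\label{thm:location}
Let $0<\eps\le1/8$. For every continuous distribution function $H$, the evidence \eqref{eq:location} has a continuous $\eps$-learner of dimension
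\[
 O\bigl(\eps^{-1}\log^2(1/\eps)\bigr),
\]
with an absolute constant. At every length $N\ge1/\eps$, the least dimension of a continuous prefix summary with error $\eps N$ lies between $\lfloor1/(8\eps)\rfloor$ and $\lceil1/\eps\rceil$.
\end{theorem}

\paragraph{Integers cost no dimension.}
The points of $\R^n$ with at most $D$ non-integer coordinates form a $D$-dimensional set, whatever $n$ is. The learner can therefore archive any number of old summaries, scaled so that rounding is harmless, provided that at most $D$ entries remain fractional. The obstacle is that rounding is discontinuous. Every continuous substitute leaves some inputs fractional, and an adversary can choose those inputs.

\paragraph{Fractional coordinates are spent as guesses.}
An archived entry may move anywhere within its unit interval, so its fractional part is free for another use. We read it as a guess of one quantile of the next block of data, and count the observations below that guess. The entry is rounded down if the count is too low and up if it is too high. This operation is continuous, and the entry stays fractional only if its guess was nearly correct. Thus either the block has been summarized by counting alone, or many dimensions have been freed.

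\paragraph{Episodes pay for incorrect guesses.}
The stream is divided into episodes. An episode stores its first $O(1/\eps)$ observations directly, and each later block is an $O(\eps)$ fraction of the episode so far. Block summaries are merged in a tree of average depth $O(\log(1/\eps))$. The episode ends once incorrect guesses have made room for its summary in the archive. By then, those guesses have cost no more than a constant number of blocks. Appendix~\ref{app:engine} makes the stopping times continuous and produces a single map $U$. Appendix~\ref{app:location} proves the theorem and the following contrast with exact learning, where additive states are optimal.

\begin{proposition}[Additive states fail]\label{prop:additive}
For $\eps<1/2$, no state $(t,\sum_{i\le t}\phi(y_i))$ with continuous $\phi:\R\to\R^m$ is an $\eps$-learner for \eqref{eq:location}.
\end{proposition}

\section{A closure theorem for certified evidence}
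The property of quantiles used above is that a proposed summary can be checked by averaging. Let $Z$ be compact, and let $\cP$ be its probability measures with the weak topology. A \emph{moment certificate} of size $r$ and accuracy $\alpha$ is a pair of continuous maps $p:\cP\to[0,1]^r$ and $\phi:[0,1]^r\times Z\to\R^r$ such that
\begin{equation}\label{eq:certificate}
 \int\phi(p(\mu),z)\,d\nu(z)=\int\phi(p(\mu),z)\,d\mu(z)
 \quad\Longrightarrow\quad\norm{g(\mu)-g(\nu)}\le\alpha.
\end{equation}
The choice of moments may depend on the entire data distribution, so this is an offline notion.

\begin{theorem}[Certified evidence closes]\label{thm:closure}
Let $0<\eps\le1/2$ and $\ell=\lceil\log_2(10/\eps)\rceil$. If $g$ has a moment certificate of size $r$ and accuracy $\eps/(8(\ell+4))$, it has a continuous $\eps$-learner of dimension $O(r^2\ell+d_Z/\eps)$.
\end{theorem}

\paragraph{The archive guesses a fixed point.}
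The fractional entries are split into $r$ groups, and each group votes for one coordinate of $p$. After a block, the learner chooses a distribution consistent with the observed moments and recomputes $p$ from it. Agreement certifies the block. Disagreement rounds about a quarter of some group. Appendix~\ref{app:closure} gives the proof.

\paragraph{Replay passes can be removed.}
Suppose a procedure makes any number of passes over $\mu$ and accumulates $r$ averages in total, with integrands that depend continuously on the observation and on earlier averages. Its rescaled transcript defines $p(\mu)$. A distribution with the same moments has the same transcript, by induction over the passes. If the transcript determines the evidence to accuracy $\alpha/2$, this is a certificate of accuracy $\alpha$. Theorem~\ref{thm:closure} then replaces all the passes by one.

\section{Which losses close approximately?}
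Return to observations $(x,y)\in\R^d\times\R$ with gradient $g(x,y)(w)=x\rho'(x^\top w-y)$.

\begin{theorem}[Approximate closure of residual losses]\label{thm:residual}
For each $d$ there is a constant $C_d$ with the following property. Let $\rho$ be convex and differentiable with $|\rho'|\le1$, let $\Omega\subset\R^d$ be compact, and let $Y<\infty$ and $0<\eps\le1/2$. On observations with $\norm x\le1$ and $|y|\le Y$, there is a continuous recurrent state of dimension at most $(2/\eps)^{C_d}$ whose decoder satisfies, for every $t$,
\[
 \sup_{w\in\Omega}\Bigl\lVert\widehat G(s_t)(w)-\sum_{i\le t}x_i\rho'(x_i^\top w-y_i)\Bigr\rVert\le\eps t.
\]
\end{theorem}
The dimension is independent of $t$, $\rho$, $\Omega$ and $Y$. Logistic regression is included by absorbing the class label into $x$. Independence of $\Omega$ matters even there: under a fixed regularizer the optimum can leave every bounded set as the history grows. Polynomial statistics \citep{huggins2017} need a degree that grows with the range of the residuals.

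\paragraph{Halfspaces supply the certificate.}
A bounded monotone derivative is a mixture of threshold functions, so it suffices to certify first moments over halfspaces. We partition the observation space so that every hyperplane crosses cells of small total mass. The masses and first moments of the cells then determine the evidence approximately. Appendix~\ref{app:residual} chooses this partition continuously.

\section{Fixed architectures: the logarithm returns}
An \emph{architecture} of horizon $N$ is an initial state $s_0(\xi)\in\R^m$ with updates $U_t(\xi,s,y)$, $t\le N$, where $\xi$ is a finite vector of real weights. It is \emph{definable} if these maps are definable in an o-minimal expansion of the real field. This covers finite compositions of arithmetic, exponentials, logarithms, comparisons and restricted analytic functions \citep{dmm1994}. It therefore covers gated recurrences, linear attention, softmax over a buffer, and top-$k$ eviction. Continuity is not required, and precision is infinite.

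\begin{theorem}[Optimal definable state]\label{thm:tame}
Let $\eps\le1/128$ and $\eps N\ge256$, and fix a definable architecture of dimension $m$. Suppose that for every $Y$, some weights and some decoder of $s_N$ return, on all histories in $[-Y,Y]^N$, a point $\widehat w$ with $|G_N(\widehat w)-N/2|\le\eps N$, for the evidence \eqref{eq:location}. Then
\[
 m\ge\frac{\log_2(\eps N)}{1024\,\eps}.
\]
Conversely, a definable architecture of dimension $O(\eps^{-1}\log(\eps N))$ returns such a point, and satisfies the error bound in \eqref{eq:learner} up to time $N$, for all real labels.
\end{theorem}

\paragraph{A definable coordinate remembers one example.}
Ramsey's theorem supplies labels that the architecture can distinguish only by their order. Along them, a state in $\R^m$ can locate at most $m$ past labels, and a label that has been lost is never located again. The architecture is then subject to the same constraint as a buffer of $m$ examples, and the adversary of \citet{cv2020} applies. Appendix~\ref{app:tame} proves both steps.

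\paragraph{The order of the quantifiers matters.}
Fix $N$ and $Y$ first, and approximate the update of Theorem~\ref{thm:location} uniformly on a large compact set by a ReLU network. By compactness, a sufficiently close approximation merges only histories whose evidence differs by at most $3\eps t$. The smaller dimension is therefore attainable by ReLU networks. Theorem~\ref{thm:tame} shows that for large $N$ their size must grow with $Y$.

\begin{table}[h!]
\caption{Deterministic state for robust location with unrestricted labels.}
\centering
\begin{tabular}{@{}ll@{}}\toprule
Memory & Dimension\\\midrule
Continuous prefix summary & $\Theta(1/\eps)$\\
Continuous recurrence, all lengths & $\Omega(1/\eps)$ and $O(\eps^{-1}\log^2(1/\eps))$\\
Definable architecture, length $N$ & $\Theta(\eps^{-1}\log(\eps N))$\\
Continuous additive state, all lengths & no finite dimension\\\bottomrule
\end{tabular}
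\end{table}

\section{Relationship to earlier work and limits of the claims}
\paragraph{Streaming summaries grow with length or precision.}
\citet{gk2001} and \citet{cv2020} settle deterministic comparison-based quantiles. At a finite horizon, a comparison-based summary with $m$ items and arbitrary auxiliary memory is definable with $m+1$ coordinates. Theorem~\ref{thm:tame} thus extends their lower bound to algorithms that compute with the stored values. On a finite universe, the optimal number of bits depends on both the length and the universe size \citep{gsw2024,wang2024}. Deterministic streaming coresets for learning also carry logarithms of the length \citep{kl2019}.

\paragraph{Merge trees and partitions are classical.}
The merge tree inside an episode follows \citet{mp1980} and \citet{mrl1998}. Randomized summaries remove its dependence on the length by sampling \citep{kll2016}, at the price of a failure probability. Our guesses take the place of that sampler and give a guarantee on every history. Partitions avoided by hyperplanes go back to range searching \citep{yao1985}.

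\paragraph{Continuous dimension permits unusual encodings.}
The prefix lower bound is the standard argument for nonlinear widths \citep{dhm1989}. \citet{knu2024} recover vectors from very few continuous measurements, but they choose measurements adaptively and can access the input repeatedly. Reusing occupied memory as workspace is the theme of catalytic computation \citep{catalytic2014}. To our knowledge, the exchange between rounding and prediction used here is new.

\paragraph{Ramsey reductions have a long history.}
\citet{msm1985} reduce general decision trees to comparison trees. Lemma~\ref{lem:support} is a form of the bound on dp-rank in o-minimal structures \citep{simon2015}. Our contribution is its application to recurrent state.

\paragraph{Scope.}
We count real coordinates. The continuous learners use unbounded precision, and we give no bound on their conditioning or running time. The upper bound in Theorem~\ref{thm:location} needs a continuous $H$, although $H$ may be arbitrarily steep. The case of an exact step remains open, as do the factor $\log^2(1/\eps)$ and the optimal dependence on $d$. The matching architecture in Theorem~\ref{thm:tame} uses branching.

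\paragraph{Conclusion.}
At any fixed tolerance, differentiable convex Lipschitz residual losses close in bounded dimension. No argument based on continuity alone can therefore show that their memory must grow with the history. For robust location, growth is nevertheless unavoidable in every fixed definable architecture, and its optimal order is logarithmic.

\subsection*{AI use statement}
The results and text were produced by an AI system.

\subsection*{Reproducibility statement}
Appendices~\ref{app:engine}--\ref{app:tame} contain the complete proofs. No claim relies on numerical computation.

\appendix
\numberwithin{equation}{section}

\section{From an exchange rule to a recurrent state}\label{app:engine}
\subsection{Codes and exchange rules}
Write $\clip(x)=\min(1,\max(0,x))$. In this appendix $\mu$ is a finitely supported probability measure on $Z$. A \emph{code} of size $k$ and accuracy $\delta$ has three parts: a map $\dec$ from $\R^k$ to the unit ball of $V$, a word $\enc\mu\in\R^k$ that is continuous in the weights and atoms of $\mu$, and a continuous map $\mer:\R^k\times\R^k\to\R^k$. They satisfy
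\begin{align}
 \norm{\dec\enc\mu-g(\mu)}&\le\delta,\qquad
 \norm{\dec\mer(q,q')-\tfrac12(\dec q+\dec q')}\le\delta,\label{eq:code}\\
 \norm{\dec\tilde q-g(\mu)}&\le\norm{\dec q-g(\mu)}+\delta
 \qquad\text{if }\norm{\tilde q-q}_\infty\le1.\label{eq:round}
\end{align}
Fix an integer $\ell\ge1$ and put $L=2^\ell$ and $K=2((\ell+1)k+1)$.

An \emph{archive} $A$ is a finitely supported real vector on a fixed countable ordered index set. Let $\fr(A)$ count its non-integer entries. Continuity in $A$ means continuity when any finite set of entries varies.

An \emph{exchange rule} of capacity $D\ge2K$ has two parts. The first is a continuous vector statistic $\psi(A,z)$, with mean $\psi(A,\mu)$, of which at most $D+1$ entries are not identically zero in $z$ when $\fr(A)\le D$. The second is a continuous map $(A,b,v)\mapsto(A',b',q)$, defined when $D-K-1\le b\le D$ and $v=\theta\psi(A,\mu)$ with $\theta\in[0,1]$. We require:
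\begin{itemize}
\item[(X1)] $\lfloor A_i\rfloor\le A_i'\le\lceil A_i\rceil$ for all $i$, and $b'\le b$.
\item[(X2)] If $\theta=1$ and $\fr(A)\le b$, then $\fr(A')\le b'$. If moreover $b'>D-K-1$, then
$\norm{\dec q-g(\mu)}\le\delta+(b-b')/K$.
\end{itemize}
Thus $b$ is a continuously varying upper bound for the discontinuous count $\fr(A)$.

\begin{proposition}\label{prop:engine}
A code and an exchange rule yield a continuous learner with relative error $2(\ell+4)\delta+5/L$ and dimension $O(D+Ld_Z)$.
\end{proposition}

\subsection{The program}
Let $z_i$ occupy the time interval $(i-1,i]$. Every bounded time interval then carries an empirical measure, weighted by length.

Divide $(0,\infty)$ into \emph{blocks}. The first is $(0,L]$, and each range $(2^iL,2^{i+1}L]$, $i\ge0$, is cut into $L$ blocks of length $2^i$. Let block $j$ have length $L_j$ and right endpoint $T_j$. Then $1\le L_j\le T_{j-1}/L$ for $j\ge2$.

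Given a word for each block, apply $\mer$ recursively to obtain a word for each dyadic interval that is a union of blocks. The binary expansion of $T_j$ splits $(0,T_j]$ into at most $\ell+1$ such intervals. Let $W_j$ list their words. It is a continuous function of $W_{j-1}$ and the word of block $j$. The merged intervals inside $(0,T_j]$ have total length at most $(\ell+2)T_j$: those starting at zero contribute at most $2T_j$, and the others cover each point at most $\ell$ times.

The program runs in episodes $e=1,2,\ldots$, each with steps $j=1,2,\ldots$. It has a register $b$ and, for each $(e,j)$, a \emph{slot} holding one flag and $\ell+1$ words, initially zero. During episode $e$, the archive $A$ consists of the slots of earlier episodes.

\emph{Step $(e,1)$} lasts time $L$. It records the pairs $(\lambda_i,\lambda_iz_i)$, where $\lambda_i$ is the time spent so far on observation $i$ during this step. At its end it writes flag $4$ and $W_1=\enc\mu$ in slot $(e,1)$, where $\mu$ is the step's normalized empirical measure, and sets $b=D$.

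\emph{Step $(e,j)$, $j\ge2$,} has \emph{strength}
\[
 \theta_j=\clip\bigl(j(j+1)\beta-j^2+1\bigr),\qquad \beta=b-(D-K-1),
\]
and lasts time $\theta_jL_j$. If $\theta_j=0$, it does nothing. Otherwise it accumulates $v=L_j^{-1}\int\psi(A,z)$ over its duration and obtains $(A',b',q)$ from the exchange rule. It then performs three operations:
\begin{enumerate}
\item It replaces $(A,b)$ by $(1-\theta_j)(A,b)+\theta_j(A',b')$.
\item It computes $W_j$ from slot $(e,j-1)$ and $q$, and writes flag $4\theta_j$ and words $\min(1,4\theta_j)W_j$ in slot $(e,j)$.
\item It multiplies the flag of slot $(e,j-1)$ by $1-\theta_j$ and its words by $\min(1,4(1-\theta_j))$.
\end{enumerate}
These operations tend to the identity as $\theta_j\to0$.

The strength is zero exactly when $\beta\le(j-1)/j$, and one exactly when $\beta\ge j/(j+1)$. Within an episode $\beta$ never increases. Hence all steps after the first with $\theta_j<1$ have strength zero, and the next episode begins. An episode may also last forever.

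\emph{The archive always has $\fr(A)\le D$.} Assume this at the start of an episode. By (X2), $\fr(A)\le b$ after each full step. Just before the first step with $\theta_j<1$, we have $\beta<1$, so $\fr(A)\le b<D-K$. By (X1), that step creates no fractional archive entry. The episode leaves at most two nonzero slots, with $K$ entries in total. This proves the claim for the next episode.

\subsection{The error}
By (X1), an archived entry never leaves the interval between the floor and ceiling of its initial value. Each completed episode therefore has a slot whose stored flag is at least $2$. The initial flag of any such slot exceeded $1$, so its words were archived unscaled and have since moved by at most $1$ in each entry. Decode this slot as $\sum_I|I|\dec q_I$ over its dyadic intervals $I$.

Let the episode have duration $\Lambda$, and let $j\ge2$ be its last step of positive strength. Then $\Lambda\ge T_{j-1}$, so $T_j\le2\Lambda$ and $L_i\le\Lambda/L$ for $2\le i\le j$. The decoded slot is $j-1$ or $j$. Compare it with the evidence on its nominal time interval, extending the history arbitrarily if needed.

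Write $b_i$ for the value of $b$ after step $i$. Block $1$ has relative error at most $\delta$. For $2\le i<j$, step $i$ is full and $b_i>D-K-1$, so its relative error is at most $\delta+(b_{i-1}-b_i)/K$. These decrements sum to less than $K+1\le2K$. Block $j$ has relative error at most $2$. Merges add at most $(\ell+2)\delta T_j$, and \eqref{eq:round} adds at most $\delta T_j$. The nominal and actual intervals differ in length by at most $L_j$. The total is at most
\[
 (\ell+4)\delta T_j+\frac{2\Lambda}L+\frac{2\Lambda}L+\frac\Lambda L
 \le\Bigl(2(\ell+4)\delta+\frac5L\Bigr)\Lambda.
\]
For the episode in progress, use the exact record during step $1$. During a later step, decode the last full slot and ignore the current block. The same bound holds with $\Lambda$ equal to the elapsed time. Summing over episodes gives the error in Proposition~\ref{prop:engine}.

\subsection{One continuous update in bounded dimension}
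For a step $n=(e,j)$ running from time $\sigma_n$ to $\sigma_n^+$, let $\mathsf R_n(t)$ list the slots and $b$ before the step, the time $\sigma_n$, and the statistic accumulated in the step by time $t$. At integer times $t$ define
\[
 \omega_n(t)=\max\bigl(0,\min(t-\sigma_n,\ \sigma_n^+-\sigma_n,\ \sigma_n^++1-t)\bigr),
 \qquad X_t=\bigl(\omega_n(t),\,\omega_n(t)\mathsf R_n(t)\bigr)_n.
\]
Steps that are never reached contribute zero. A step's duration is known when it starts, so $X_t$ depends only on $z_1,\ldots,z_t$.

\emph{Continuity.} A step $(e,j)$ of positive strength starts no earlier than time $\max(e,j)-1$. So $X_t$ is unchanged if the program is restricted to $e,j\le t+1$. The restricted program is a fixed finite sequence of steps. By induction along it, all registers, strengths, times and integrals are continuous in the observations. Hence $X_t$ is a continuous function into a fixed finite set of coordinates.

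\emph{Recurrence.} For $t\ge1$, the last step with $\omega_n(t)>0$ satisfies $\sigma_n<t\le\sigma_n^+$, and division recovers its record. That record suffices for decoding. Together with $t$ and $z_{t+1}$, it also determines the program up to time $t+1$. Every earlier step has zero weight at time $t+1$. Thus $(t,X_t,z_{t+1})$ determines $X_{t+1}$.

\emph{Dimension.} Steps of positive weight meet $(t-1,t)$. All but the first and last of them have duration below $1$ and so are partial. A partial step is followed by the first step of a new episode. Hence at most three weights are positive. Each record has $O(D+Ld_Z)$ non-integer entries. All possible $X_t$ therefore lie in countably many linear subspaces of some dimension $M=O(D+Ld_Z)$. A linear map into $\R^{2M}$ with independent Gaussian coefficients is almost surely injective on every sum of two of these subspaces. Fix one such map $\Pi$ and set
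\[
 E(z_1,\ldots,z_t)=\Bigl(t,\ \max_{i\le t}\norm{z_i},\ \Pi X_t\Bigr)\in\R^{2M+2},\qquad E(\varnothing)=0.
\]
The formula $U(E(h),z)=E(hz)$ is well defined. The first two coordinates make $E$ proper on $\bigsqcup_tZ^t$. Thus $E\times\mathrm{id}$ has closed image and is a quotient map onto it, so $U$ is continuous on that image. Tietze's theorem extends $U$ to $\R^{2M+2}\times Z$. This proves Proposition~\ref{prop:engine}.\qed

\section{Robust location: complete proofs}\label{app:location}
\subsection{The code}
Take $V=\ell^\infty(\R)$. Choose $\eta>0$ such that $|H(u)-H(u')|\le1/k$ when $|u-u'|\le\eta$. For a distribution function $F$ with quantile function $F^{-1}$, define
\[
 Q(F)_l=\frac{3k}\eta\int_{(l-2/3)/k}^{(l-1/3)/k}F^{-1}(u)\,du,
 \qquad(\dec q)(w)=\frac1k\#\{l\le k:\eta q_l\le w\}.
\]
Under weak convergence, quantile functions converge almost everywhere and stay bounded on compact subintervals of $(0,1)$. So $Q$ is weakly continuous. The count in $(\dec Q(F))(w)$ lies between $\lfloor kF(w)+1/3\rfloor$ and $\lfloor kF(w)+2/3\rfloor$, whence $\norm{\dec Q(F)-F}\le1/k$.

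Put $\enc\mu=Q(g(\mu))$ and $\mer(q,q')=Q(\frac12(\dec q+\dec q'))$. If $\norm{\tilde q-q}_\infty\le1$, then $(\dec\tilde q)(w)$ lies between $(\dec q)(w-\eta)$ and $(\dec q)(w+\eta)$, while $g(\mu)$ changes by at most $1/k$ over distance $\eta$. Thus \eqref{eq:code} and \eqref{eq:round} hold with $\delta=4/k$.

\subsection{The exchange rule}
Take $D=2K$. For a fractional entry, let $u_i=A_i-\lfloor A_i\rfloor$, and let $a_i=-\cot(\pi u_i)$ be its guess. Put
\[
 \psi_i(A,y)=H(a_i-y)-u_i,\qquad\psi_0(A,y)=|y|,
\]
with $\psi_i=0$ for integer entries. As $A_i$ approaches an integer from either side, $\psi_i\to0$ locally uniformly in $y$. So $\psi$ is continuous.

For fractional entries put $p_i=u_i+v_i\in[0,1]$. When $\theta=1$, $p_i=F(a_i)$ with $F=g(\mu)$. Consider a convergent sequence in the domain of the rule. If $A_i$ approaches an integer from above, then $v_i\to0$ and $p_i\to0$. If it approaches from below, then $p_i\to1$ and $a_i\to+\infty$. It follows that the largest gap $\gamma$ in the set $\{0,1\}\cup\{p_i\}$ is continuous.

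\emph{The word.} Choose $R_0>0$ with $H(-R_0)\le1/k$ and $H(R_0)\ge1-1/k$, and put $R_1=R_0+kv_0$. Define the distribution function $\widehat F$ to be $0$ below $-R_1$, to be $1$ from $R_1$ on, and to be $\max(\{0\}\cup\{p_i:a_i\le w\})$ in between. By the preceding limits, $\widehat F$ is weakly continuous in $(A,v)$. Set $q=Q(\widehat F)$.

Let $\theta=1$. Markov's inequality gives $F(-R_1)\le2/k$ and $F(R_1)\ge1-2/k$. In between, $\widehat F(w)\le F(w)$, and no $p_i$ lies strictly between these two values. Hence
\begin{equation}\label{eq:worderror}
 \norm{\dec q-F}\le\gamma+3/k.
\end{equation}

\emph{The rounding.} Put $B=b+1\ge K$. For fractional entries define
\[
 \chi_i=\min\bigl(1,2B\min(p_i,1-p_i)\bigr),\qquad
 \tau_i=\min\Bigl(b,\ 1+\sum_{l<i}\chi_l\Bigr),
\]
\[
 A_i'=\lfloor A_i\rfloor+\clip\bigl(\tfrac12+2(Bp_i-\tau_i)\bigr),
\]
and let $b'=\min(b,\ b+\frac32-B\gamma)$. Integer entries are unchanged and have $\chi_i=0$. Since $1\le\tau_i\le B-1$, an entry is rounded down when $p_i$ is near $0$ and up when $p_i$ is near $1$. The rule is therefore continuous, and (X1) holds.

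Suppose $\fr(A)\le b$, so that $\tau_i=1+\sum_{l<i}\chi_l$. Call an entry a \emph{survivor} if $A_i'$ is fractional. A survivor has $|Bp_i-\tau_i|<1/4$, and hence $\chi_i=1$. The numbers $\tau_i$ of the $n$ survivors thus cut $[0,B]$ into $n+1$ intervals of length at least $1$. An open interval of length $B\gamma$ contains no $Bp_i$, so one of these $n+1$ intervals has length at least $B\gamma-1/2$. Consequently $n\le b+3/2-B\gamma$. Also $n\le b$, so $n\le b'$.

Finally, $\gamma\le(b-b'+3/2)/B$ and $B\ge K\ge2k$. With \eqref{eq:worderror}, this proves (X2). Taking $\ell=\lceil\log_2(10/\eps)\rceil$ and $k=\lceil16(\ell+4)/\eps\rceil$ in Proposition~\ref{prop:engine} gives the learner of Theorem~\ref{thm:location}.

\subsection{Prefix summaries}
The summary $Q(G_N/N)$ with $k=\lceil1/\eps\rceil$ gives the upper bound. Choose $R>0$ with $H(-R)\le\eps/2$ and $H(R)\ge1-\eps/2$. If $r$ of the $N$ labels are at most $w-R$ and the others are at least $w+R$, then
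\begin{equation}\label{eq:count}
 |G_N(w)-r|\le\eps N/2.
\end{equation}
Let $n=\lfloor1/(8\eps)\rfloor$. For $\zeta\in[-1,1]^n$, place $\lfloor N/n\rfloor\ge4\eps N$ labels at each point $4Rl+R\zeta_l$, $1\le l\le n$, and the rest at zero. If the summary has fewer than $n$ coordinates, Borsuk--Ulam merges some $\zeta$ and $-\zeta$ with $|\zeta_l|=1$ for some $l$. By \eqref{eq:count}, their evidence at $4Rl$ differs by at least $3\eps N$. No common decoded value is within $\eps N$ of both.\qed

\subsection{Proof of Proposition~\ref{prop:additive}}
The differences $\sum_i\phi(y_i)-\sum_i\phi(y_i')$ between histories of equal length form a path-connected subgroup $W$ of $\R^m$. Such a subgroup is a linear subspace \citep{yamabe1950}. It is a countable union of compact sets obtained by bounding the length and the labels, and by Baire's theorem one of them has interior in $W$. Hence every bounded subset of $W$ is realized by histories of bounded length.

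Fix $\eta>0$. Take $n$ labels so far apart that $H(\Delta/2)-H(-\Delta/2)\ge1-\eta$ for each pairwise distance $\Delta$. Among the vectors $f_i=(1,\phi(y_i))$, choose a basis of their span of maximal volume. By Cramer's rule, every $f_i$ has coefficients in $[-1,1]$. For large $n$, two coefficient vectors are within $\eta$ in $\ell^1$. This gives $i\ne j$ with $f_i-f_j=\sum_lc_lf_l$, where $\sum_l|c_l|\le\eta$ and $\sum_lc_l=0$.

Multiply by an integer $T$, and round the numbers $Tc_l$ to integers with sum zero and bounded errors. The remainder is a bounded element of $W$. We obtain two histories with the same length and state. One has $T$ copies of $y_i$, the other has $T$ copies of $y_j$, and each has at most $\eta T+O(1)$ further labels. Their evidence at $(y_i+y_j)/2$ differs by at least $(1-2\eta)T-O(1)$. Letting $T\to\infty$ and then $\eta\to0$ gives $\eps\ge1/2$.\qed

\section{Moment certificates: proof of Theorem~\ref{thm:closure}}\label{app:closure}
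\subsection{The code}
Write $\phi(a,\mu)=\int\phi(a,z)\,d\mu$, and let $\alpha$ be the accuracy. Since $\cP$ is compact and $\mu\mapsto g(\mu)$ is continuous, \eqref{eq:certificate} yields $\eta\in(0,1)$ such that
\begin{equation}\label{eq:robust}
 \norm{a-p(\nu)}_\infty\le2\eta,\quad\norm{\phi(a,\mu)-\phi(a,\nu)}\le\eta
 \quad\Longrightarrow\quad\norm{g(\mu)-g(\nu)}\le2\alpha.
\end{equation}
The compact set $\mathcal M=\{(a,\phi(a,\mu))\}$ is covered by finitely many relatively open sets $\{(a,v):\norm{\phi(a,\mu_i)-v}<\eta\}$. Mix the $\mu_i$ by a partition of unity. This gives a continuous map $\widehat\nu$ into their convex hull, with $\norm{\phi(a,\widehat\nu(a,v))-v}\le\eta$ on $\mathcal M$. Extend the mixing weights continuously to $\R^{2r}$, keeping them constant outside a compact set.

Let $k=2r$ and $\dec q=g(\widehat\nu(q/\Gamma))$. By uniform continuity, a large constant $\Gamma$ gives \eqref{eq:round} with $\delta=2\alpha$. Define
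\[
 \enc\mu=\Gamma\bigl(p(\mu),\phi(p(\mu),\mu)\bigr),\qquad
 \mer(q,q')=\enc\tfrac12\bigl(\widehat\nu(q/\Gamma)+\widehat\nu(q'/\Gamma)\bigr).
\]
Then \eqref{eq:robust} gives \eqref{eq:code}.

\subsection{The exchange rule}
Let $n=4(K+3)$ and $D=rn$. Divide $(0,D]$ into $r$ consecutive segments of length $n$. For an entry with fractional part $u_i$, put
\[
 x_i=5u_i-2,\qquad\chi_i=\min\bigl(1,5\min(u_i,1-u_i)\bigr),\qquad c_i=\sum_{l<i}\chi_l.
\]
Let $f$ equal $x_i$ on $(c_i,c_i+\chi_i]$, and zero elsewhere. The value $x_i$ jumps only where $\chi_i=0$, so $f$ is continuous in $A$ as an element of $L^1$.

Consider the distribution of $f$ at a uniform point of segment $l$. Let $a_l$ be the mean of its quantile function over $[1/4,3/4]$, clipped to $[0,1]$. The guess $a=(a_l)$ is continuous in $A$. Put $\psi(A,z)=\phi(a,z)$.

Given $v$, let $q=\Gamma(a,v)$ and $a^*=p(\widehat\nu(a,v))$. Let $f^*$ equal $a_l^*$ on segment $l$ and zero elsewhere, and put $\tau_i=\int_{c_i}^{c_i+1}f^*\in[0,1]$. Define
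\[
 A_i'=\lfloor A_i\rfloor+\clip\Bigl(\frac12+\frac{x_i-\tau_i}{2\eta}\Bigr),\qquad
 \lambda=\clip\Bigl(\frac{\norm{a-a^*}_\infty}\eta-1\Bigr),
\]
and $b'=(1-\lambda)b+\lambda(D-K-1)$. Entries within $1/5$ of an integer are rounded to it. So the rule is continuous and satisfies (X1).

Let $\theta=1$ and $\fr(A)\le b$. If $\lambda=0$, then $\fr(A')\le b=b'$. Suppose $\lambda>0$, so that $|a_l-a_l^*|>\eta$ for some $l$. The part of segment $l$ on which $|f-a_l^*|\le\eta$ has length at most $3n/4$. Otherwise every quantile averaged in $a_l$ would be within $\eta$ of $a_l^*$.

An entry that remains fractional has $|x_i-\tau_i|<\eta$, and hence $\chi_i=1$. Such entries occupy disjoint unit intervals in $(0,D]$. Those lying inside segment $l$ have $\tau_i=a_l^*$, and at most two others meet that segment. Therefore
\[
 \fr(A')\le D-n/4+2=D-K-1\le b'.
\]
Finally, $b'>D-K-1$ implies $\lambda<1$, so $\norm{a-a^*}_\infty<2\eta$. Applying \eqref{eq:robust} with $\nu=\widehat\nu(a,v)$ gives $\norm{\dec q-g(\mu)}\le\delta$. This proves (X2). Since $D=O(r^2\ell)$, Proposition~\ref{prop:engine} gives the theorem.\qed

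\section{Residual losses: proof of Theorem~\ref{thm:residual}}\label{app:residual}
\subsection{Continuous partitions with small crossing mass}
An affine function \emph{crosses} a set if it takes both strict signs there. Let $\cP_B$ be the probability measures on $[-1,1]^n$ with density at most $B$, under the weak topology.

\begin{lemma}\label{lem:partition}
For $n\ge0$ and $0<\alpha<1$ there are an integer $r\le(2/\alpha)^{O_n(1)}$ and Borel partitions $(C_1(a),\ldots,C_r(a))$ of $[-1,1]^n$, indexed by $a\in[0,1]^r$, with two properties. The indicators of the cells are $L^1$-continuous in $a$. For every $B$, there is a continuous $p:\cP_B\to[0,1]^r$ such that the cells $C_j(p(\mu))$ crossed by any one affine function have total $\mu$-mass at most $\alpha$.
\end{lemma}
\begin{proof}
The case $n=0$ is trivial. Let $n\ge1$ and $\kappa=1/(2(n+2))$. We first obtain crossing mass at most $1-\kappa$ with $O_n(1)$ cells and parameters.

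The depth of a point $c$ is the least mass of a closed halfspace containing it. It is quasiconcave in $c$ and continuous in $\mu\in\cP_B$. By the centerpoint theorem, some point has depth at least $1/(n+1)$ \citep{rado1946}. A partition of unity on $\cP_B$ therefore gives a continuous $c(\mu)$ of depth greater than $2\kappa$.

The map $z\mapsto(z-c)/\norm{z-c}_\infty$ sends $\mu$ to measures on the $2n$ faces of the cube. They have bounded densities and depend continuously on $\mu$. To each, add the uniform measure of mass $1/(2n)$ and normalize. Apply the lemma in dimension $n-1$ with accuracy $\kappa/2$. The cones with apex $c$ over the resulting cells partition the cube, after boundaries are assigned arbitrarily. Their indicators are $L^1$-continuous in $c$ and the face parameters. An affine function vanishing at $c$ crosses cones of total mass at most $2\cdot\kappa/2=\kappa$.

Let $f$ be affine and nonconstant, with sign chosen so that $f(c)\ge0$. The set $\{f>f(c)\}$ has mass greater than $2\kappa$. The cones that meet it and are not crossed by $f-f(c)$ thus have mass at least $\kappa$. On them $f\ge0$, so $f$ crosses mass at most $1-\kappa$.

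Now refine repeatedly. If there are $M$ cells, put $\gamma=\kappa\alpha/(2M)$. For each cell $C$, apply this construction to the normalization of $\mu|_C+\gamma\,\mathrm{Unif}$, and intersect the new cells with $C$. These measures have bounded densities, and they depend continuously on $\mu$ by $L^1$-continuity of the cells. A crossing mass $x$ becomes at most $(1-\kappa)x+\kappa\alpha/2$. After $\lceil\kappa^{-1}\log(2/\alpha)\rceil$ rounds it is at most $\alpha$. Each round multiplies the number of cells by $O_n(1)$.
\end{proof}

\subsection{The certificate}
Apply the lemma with $n=d+1$, rescaled to a cube containing a neighborhood of $Z$. Let $\tilde z=(\tilde x,\tilde y)$ be $z$ plus a uniform point of a small cube, and let $\tilde\mu$ be its law when $z\sim\mu$. The map $g$ extends continuously to the neighborhood, with values in $C(\Omega,\R^d)$. Choose the noise so small that $\norm{\tilde x}\le2$ and $\norm{g(\tilde\mu)-g(\mu)}\le\alpha$ for all $\mu$. This choice affects $B$ but not $r$.

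Use the parameter $p(\tilde\mu)$ and the moments
\[
 \phi(a,z)=\bigl(\mathbb E\,[(1,\tilde x)\mathbf 1\{\tilde z\in C_j(a)\}]\bigr)_{j\le r},
\]
which are continuous in $(a,z)$. Suppose $\nu$ and $\mu$ have the same moments at $p(\tilde\mu)$, and let $S$ be a halfspace. The uncrossed cells contribute equally to $\int_Sx\,d\tilde\mu$ and $\int_Sx\,d\tilde\nu$. The crossed cells have mass at most $\alpha$ under both measures. So these integrals differ by at most $4\alpha$. Now
\[
 \rho'(u)=\rho'(-\infty)+\int\mathbf 1\{u>s\}\,d\rho'(s),\qquad\int d\rho'\le2,
\]
and the total first moments agree. Hence $\norm{g(\tilde\mu)-g(\tilde\nu)}\le8\alpha$ and $\norm{g(\mu)-g(\nu)}\le10\alpha$. This is a certificate of size $(d+1)r$ and accuracy $10\alpha$. Taking $\alpha=\eps/(80(\ell+4))$ in Theorem~\ref{thm:closure} completes the proof.\qed

\section{Definable architectures: proof of Theorem~\ref{thm:tame}}\label{app:tame}
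The algorithm of \citet{gk2001} keeps $O(\eps^{-1}\log(\eps N))$ labels and counters, and estimates every rank within $\eps t/2$. At a finite horizon it is a finite tree of comparisons, so it is definable. Integrating the rank estimates against $dH$ gives $G_t$ within $\eps t/2$. Solving $G_N(w)=N/2$ for any history with the observed final state gives a valid $\widehat w$. This proves the upper bound.

For the lower bound, we may assume $m+1<\sqrt{\eps N}/\eps$, since otherwise the claim is immediate. Put
\[
 j_*=\Bigl\lfloor\log_2\frac N{2(m+1)}\Bigr\rfloor\ge\tfrac14\log_2(\eps N),
 \qquad n_*=2^{j_*}(m+1)\in(N/4,N/2].
\]
We use the following \emph{pattern bound} \citep{adhms2016}. In an o-minimal structure, for any finite set of formulas $\varphi(s;u)$ with $s\in\R^m$, there is $C$ such that any $n$ instances of them have at most $Cn^m$ joint truth patterns as $s$ varies.

\subsection{Reduction to indiscernible labels}
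A history has \emph{split count} $r$ at $(a,b)$ if $r$ of its labels are at most $a$ and all the others are at least $b$. Let $R$ be as in \eqref{eq:count}. Weights $\xi$ that are valid on $[-Y,Y]$ have the following property.
\begin{itemize}
\item[(P)] Let $a,b\in[-Y,Y]$ with $b-a\ge2R$. If two histories in $[-Y,Y]^{n_*}$ have the same state and split counts $r\le r'$ at $(a,b)$, then $r'-r\le4\eps N$.
\end{itemize}
To see this, put $\Delta=r'-r$. Append to both histories $\lfloor(N-r-r')/2\rfloor$ copies of $a$, and then copies of $b$ up to length $N$. By \eqref{eq:count}, the evidence at $w=(a+b)/2$ is at most $(N-\Delta+\eps N)/2$ for the first history, and at least $(N+\Delta-1-\eps N)/2$ for the second. The common output $\widehat w$ lies on one side of $w$. Monotonicity then gives $\Delta\le3\eps N+1\le4\eps N$.

Property (P) is a first-order statement about $(\xi,Y)$. Some elementary extension of the structure contains a pair $(\xi,Y)$ satisfying (P) and labels $(a_i)_{i\in\Q}$ in $[-Y,Y]$ with two properties. First, $a_j-a_i\ge2R$ for $i<j$. Second, the labels are \emph{indiscernible}: the truth of a formula in $(a_{i_1},\ldots,a_{i_n})$, with parameters from $\R\cup\{\xi,Y\}$, depends only on the order type of the indices. Indeed, by the finite Ramsey theorem, any finitely many of these requirements hold for a subsequence of $2R,4R,\ldots,Y$, with $Y$ large and $\xi$ valid on $[-Y,Y]$. The compactness theorem supplies the extension. We work there from now on. The pattern bound transfers, since it is first-order for each $n$.

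\subsection{States have small supports}
A finite set $S\subset\Q$ \emph{supports} a state $s$ if, for indices outside $S$, the truth of each formula in $(s,a_{i_1},\ldots,a_{i_n})$ depends only on the order of the indices relative to each other and to $S$.

\begin{lemma}\label{lem:support}
Every support of a state $s$ contains a support of $s$ of size at most $m$.
\end{lemma}
\begin{proof}
Take $S$ minimal under inclusion, and let $c\in S$. For a formula $\varphi$ and a tuple $\bar a$ of labels indexed outside $S$, consider the truth of $\varphi(s,\bar a,a_j)$ for $j$ near $c$. It depends only on whether $j<c$, $j=c$ or $j>c$.

Suppose these three values agreed for all $\varphi$ and $\bar a$. Then indices could be moved onto and across $c$, one at a time, without changing any truth value. So $S\setminus\{c\}$ would be a support. By minimality, there are $\varphi_c$ and $\bar a_c$ for which the three values are not all equal.

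Choose disjoint open intervals $I_c\ni c$, $c\in S$, that avoid the indices of all these tuples. In each, fix $2n+1$ increasing test indices. Select one of the $n$ even-numbered test indices in every $I_c$. Some order automorphism of $\Q$ fixes the complement of the intervals and sends each $c$ to its selected index. By indiscernibility, some $m$-tuple $s'$ has, on the test indices, the same truth values as $s$ with each $c$ moved to its selected index. Different selections give different patterns. Thus $(2n+1)|S|$ instances have at least $n^{|S|}$ patterns. Letting $n\to\infty$ gives $|S|\le m$.
\end{proof}
Feed the architecture labels with distinct indices $i_1,i_2,\ldots$. The empty set supports $s_0$. If $S$ supports $s_{t-1}$, then $S\cup\{i_t\}$ supports $s_t$: by induction $i_t\notin S$, and a formula in $s_t$ is a formula in $(s_{t-1},a_{i_t})$. We may therefore choose supports with
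\begin{equation}\label{eq:supports}
 S_0=\varnothing,\qquad S_t\subset S_{t-1}\cup\{i_t\},\qquad|S_t|\le m.
\end{equation}

For $i<j$, let $\cR_t(i,j)$ be the set of split counts at $(a_i,a_j)$ of histories in $[-Y,Y]^t$ with state $s_t$. Membership in it is a formula in $(s_t,a_i,a_j)$. So it is the same set $\cR_t(P)$ for all $i<j$ in one maximal interval $P$ of $\Q\setminus S_t$. The actual history shows that this set is nonempty. Call $\max\cR_t(P)-\min\cR_t(P)$ the \emph{width} of $P$ and of its subintervals.

Let $J$ be an open interval containing no index used by time $t_0$. For $t\ge t_0$, let $P$ be a maximal interval at time $t$ that meets $J$, and suppose $P\cap J$ contains $x$ used indices. Then
\begin{equation}\label{eq:width}
 \operatorname{width}_t(P)\ge\operatorname{width}_{t_0}(J)+x.
\end{equation}
Indeed, append the labels received after $t_0$ to the histories witnessing $\cR_{t_0}$ on $J$. Splitting in $P\cap J$ just left of the $x$ indices shifts all counts by some $\lambda$. Splitting just right of them shifts all counts by $\lambda+x$. Both shifted sets lie in $\cR_t(P)$.

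\subsection{The adversary}
The following recursion is that of \citet{cv2020}. Given an open interval $J$ with no used index, procedure $\mathsf A_0(J)$ feeds $m+1$ distinct indices from $J$. Procedure $\mathsf A_j(J)$ runs $\mathsf A_{j-1}(J)$, chooses an open $J'\subset J$ of maximal width with no used index, and runs $\mathsf A_{j-1}(J')$.

A run of $\mathsf A_j(J)$ feeds $n=2^j(m+1)$ indices. Let its \emph{gain} $\gamma$ be the largest final width within $J$, minus the initial width of $J$. Let $\sigma$ be the largest number of its indices that lie in a support at one time. By \eqref{eq:supports} and \eqref{eq:width}, $\gamma\ge1$. We claim that
\begin{equation}\label{eq:space}
 \sigma\ge j\Bigl(\frac n{8\gamma}-\frac12\Bigr).
\end{equation}
This is trivial for $j=0$. For $j\ge1$, let the two halves have parameters $(\gamma',\sigma')$ and $(\gamma'',\sigma'')$. The choice of $J'$ gives $\gamma\ge\gamma'+\gamma''$, and hence $1/\gamma'+1/\gamma''\ge4/\gamma$.

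Let $u$ indices of the first half remain in the final support. Its other indices lie in at most $u+2$ maximal intervals, because the second half stays in $J'$. By \eqref{eq:width}, each such interval contains at most $\gamma$ of them. Thus $n/2\le u+(u+2)\gamma$, which gives $u\ge n/(4\gamma)-1$.

By \eqref{eq:supports}, these $u$ indices were in the support throughout the second half. So $\sigma\ge\max(\sigma',\sigma''+u)\ge(\sigma'+\sigma''+u)/2$. By induction,
\[
 \sigma\ge(j-1)\Bigl(\frac n{32}\Bigl(\frac1{\gamma'}+\frac1{\gamma''}\Bigr)-\frac12\Bigr)+\frac n{8\gamma}-\frac12
 \ge j\Bigl(\frac n{8\gamma}-\frac12\Bigr).
\]

Run $\mathsf A_{j_*}(\Q)$ from the empty history. Property (P) bounds its gain by $4\eps N\le16\eps n_*$. Since $\eps\le1/128$, inequality \eqref{eq:space} yields
\[
 m\ge j_*\Bigl(\frac1{128\eps}-\frac12\Bigr)\ge\frac{j_*}{256\,\eps}\ge\frac{\log_2(\eps N)}{1024\,\eps}.
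\]
This completes the proof of Theorem~\ref{thm:tame}.\qed
\end{document}
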